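\documentclass[journal,12pt,draftclsnofoot,onecolumn]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}

\begin{document}

\title{A Short Proof of the Random Coding Bound for Partitioning Two Users over a Boolean Multi-Access Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two active users out of $N$ send i.i.d.\ Bernoulli$(p)$ codewords of length $T$ over a noise-free Boolean multi-access channel. Wu, Wei, Wang, Vaidyanathan and Yuan proved that if $(\log N)/T$ stays below an explicit rate $C(p)$ by a fixed margin, then the graph of user pairs consistent with the feedback is bipartite with high probability, so that coloring it separates the active users. We give a short, self-contained proof of this theorem, valid for every $0<p<1$ and with an explicit polynomial error bound. One application of the inequality of arithmetic and geometric means shows that, at these rates, the active pair is with high probability an isolated edge. Only cycles of inactive users then need to be counted, and the trace of a power of a $2\times2$ matrix does this. The argument also shows that, for the same codebooks, optimal decoding separates the two users up to the larger rate $(1-p)h(p)$, where $h$ is the binary entropy.
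\end{abstract}

\begin{IEEEkeywords}
partition problem, Boolean channel, random coding, odd cycles, transfer matrix.
\end{IEEEkeywords}

\section{Introduction}

Users who compete for a channel can avoid collisions without learning who their competitors are. It is enough for everyone to agree on a division of the population that puts the active users in different groups. Wu, Wei, Wang, Vaidyanathan and Yuan \cite{wu1} asked how many non-adaptive uses of a Boolean OR channel such an agreement takes.

Their main result concerns $K=2$ active users out of $N$, a noise-free channel, and an $N\times T$ codebook with i.i.d.\ Bernoulli$(p)$ entries. The pairs of users that could have produced the feedback form a graph $H'$. The true pair is one of its edges, so any proper $2$-coloring of $H'$ separates the active users. Put $q=1-p$ and
\begin{align}
\varphi=\frac{p+\sqrt{4p-3p^2}}{2},\qquad
C(p)=-(1-q^2)\log\varphi-q^2\log q. \label{eq:C}
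\end{align}
Theorem~3 of \cite{wu1} says that, with $p$ chosen to maximize $C$, the probability that $H'$ has an odd cycle tends to zero when $(\log N)/T\le\max_pC(p)-\xi$ for a fixed $\xi>0$. Its proof gives the rate $C(p)$ for each $0<p<1$, and a decay that is polynomial in $N$. We prove all of these assertions.

The original proof distinguishes three types of odd cycles, according to how many active users they contain. Most of its effort goes into the two types that contain an active user. Our contribution is the observation that these cycles never have to be counted. An active user on a cycle has an inactive neighbor, and such a neighbor is unlikely to exist at any rate below $q\,h(p)$, where $h(p)=-p\log p-q\log q$. The inequality $C(p)\le q\,h(p)$ follows from the single line
\begin{align}
\varphi=p\cdot1+q\cdot\frac p\varphi\ \ge\ \Big(\frac p\varphi\Big)^{q}. \nonumber
\end{align}
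The remaining cycles have i.i.d.\ codewords at all their vertices, and a trace formula gives their probability. Beyond elementary facts, the proof uses only Hoeffding's inequality. As a by-product, maximum a posteriori (MAP) decoding in the same setting achieves the rate $q\,h(p)$, which exceeds $0.616$ at $p=0.3$, whereas $\max_pC(p)\approx0.5896$.

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:model} fixes the model. The results are stated in Section~\ref{sec:main} and compared with \cite{wu1} in Section~\ref{sec:comp}. Section~\ref{sec:concl} concludes, and the appendices contain the complete proofs.

\section{Related Work}\label{sec:related}

Hajek \cite{hajek} studied the information needed to describe a partition that separates random points. The problem of establishing a partition over a Boolean channel is due to Wu \emph{et al.} \cite{wu1}. From that paper we keep the graph $H'$, the conditioning on the two active codewords, and the union bound over odd cycles. The value of the probability in \eqref{eq:trace} below, and the use of odd length to discard its negative term, also appear in \cite[Appendix~C]{wu1}, where they are reached through extended Fibonacci numbers. We rederive everything that we use.

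The same authors treated noisy channels in \cite{wu2}, by strong typicality and large deviations for a Markov chain. Their rate reduces to $C(p)$ in the absence of noise, but that analysis concerns only odd cycles through the true edge. We know of no proof other than the one in \cite{wu1} that the whole graph is bipartite at these rates.

Both of our counting tools are standard. Writing a sum over cyclic words as a trace is the transfer-matrix method \cite[Sec.~4.7]{stanley}. A spectral description of $\varphi$ is also implicit in \cite[Theorem~1]{wu2}, whose quantity $\rho_+$ is the larger eigenvalue of our matrix $\mathbf A$ with its zero entry replaced by $qe^{\lambda}$. The event that one active user can be exchanged for an inactive one without changing the feedback is a basic error event in group testing, and its exponent $q\,h(p)$ is one of the mutual information terms of Atia and Saligrama \cite{atia}; see also the survey \cite{ajs}. Vorobyev \cite{vorobyev} bounds vertex degrees in the graph of consistent pairs, for constant-weight codebooks, in order to design two-stage tests. He also describes an earlier scheme of Damaschke and Muhammad that splits the two defectives using a graph of maximum degree one. What we add is the comparison of $q\,h(p)$ with $C(p)$, and its use to remove the active users from the cycle count.

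\section{System model}\label{sec:model}

\subsection{Formulation}

Throughout, $\log$ is the binary logarithm, $N\ge2$, $0<p<1$ and $q=1-p$. The codebook $\mathbf X=[x_{i,t}]$ is an $N\times T$ binary matrix whose entries are independent and equal $1$ with probability $p$. User $i$ has the codeword $\mathbf x_i=(x_{i,1},\dots,x_{i,T})$. A uniformly random pair of users, independent of $\mathbf X$, is active, and everyone observes the coordinatewise OR $\mathbf y$ of their two codewords. From $\mathbf X$ and $\mathbf y$, a decoder divides the users into two nonempty groups. It errs if the active users are in the same group.

The graph $H'$ has vertex set $\{1,\dots,N\}$, and distinct users $i,j$ are adjacent when
\begin{align}
\mathbf x_i\vee\mathbf x_j=\mathbf y. \nonumber
\end{align}
Given $\mathbf X$ and $\mathbf y$, the active pair is uniformly distributed on the edges of $H'$. A MAP decoder therefore outputs a maximum cut of $H'$, that is, a partition that separates the endpoints of as many edges as possible. Ties may be broken in any way.

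\subsection{Performance Criteria}

Let $P_e^{(N)}$ be the error probability of MAP decoding, and let $P_e^{odd}$ be the probability that $H'$ contains an odd cycle. Both are averaged over the codebook and the active pair. A graph without odd cycles is bipartite, and a maximum cut of a bipartite graph cuts every edge. Hence
\begin{align}
P_e^{(N)}\le P_e^{odd}. \label{eq:map}
\end{align}
The events concerning $H'$ that we bound are invariant under relabeling of the users, so from now on the active pair is $\{1,2\}$.

\section{Main result: random coding for $K=2$}\label{sec:main}

For $\xi>0$ define
\begin{align}
\Delta=\frac{\xi^2}{2\,(\log(pq))^2}. \nonumber
\end{align}
The following is Theorem~3 of \cite{wu1}, stated for every $p$ and with an explicit error bound.

\begin{thm}\label{thm:main}
\textit{In the model of Section~\ref{sec:model}, if $\xi>0$ and $\frac{\log N}{T}\le C(p)-\xi$, then
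\begin{align}
P_e^{(N)}\le P_e^{odd}\le 6\cdot2^{-\Delta T}\le 6N^{-\Delta}. \nonumber
\end{align}
In particular, if $p$ attains $S_c=\max_pC(p)$ and $\frac{\log N}{T}\le S_c-\xi$ for a fixed $\xi>0$, then $P_e^{(N)}$ and $P_e^{odd}$ tend to zero polynomially as $N\to\infty$.}
\end{thm}

The maximum is attained in $(0,1)$, because $C$ is continuous and positive there and tends to zero at both ends. The theorem also bounds the probability of an odd cycle through the edge $\{1,2\}$, which is the subject of \cite[Lemma~2]{wu1}, since that probability is at most $P_e^{odd}$.

The proof, in Appendix~\ref{app:main}, has three steps.
\begin{enumerate}
\item Given $\mathbf x_1$ and $\mathbf x_2$, we bound the probability that an active user has an inactive neighbor.
\item Under the same conditioning, we bound the probability of an odd cycle of inactive users.
\item We compare the exponents of the two bounds and average over $\mathbf x_1$ and $\mathbf x_2$.
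\end{enumerate}

A maximum cut separates the endpoints of an isolated edge, whatever the rest of the graph looks like. If only the MAP error is of interest, the second step can therefore be omitted. This gives the following corollary, proved in Appendix~\ref{app:cor}.

\begin{cor}\label{cor:map}
\textit{In the model of Section~\ref{sec:model}, if $\xi>0$ and $\frac{\log N}{T}\le q\,h(p)-\xi$, then $P_e^{(N)}\le4N^{-\Delta}$.}
\end{cor}

\section{Comparison}\label{sec:comp}

The proof in \cite[Appendix~C]{wu1} computes the probability that a cycle survives a slot for each of three cycle types and each of the four values of $(x_{1,t},x_{2,t})$. It expresses these probabilities through binomial sums and evaluates the sums by a Fibonacci recursion. It then bounds three separate exponents, uniformly in the cycle length and over a strongly typical set. The two exponents for cycles through active users each need Jensen's inequality and further estimates on $\varphi$.

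Here those two cycle types are replaced by the probability \eqref{eq:nbr} of one extra edge, in which no cycle length appears. Their exponent estimates are replaced by \eqref{eq:amgm}. For the third type, the trace \eqref{eq:trace} takes the place of the binomial sums and the recursion.

As for rates, \cite{wu1} reports $S_c\approx0.5896$, against $0.5$ for identifying both users by group testing. Corollary~\ref{cor:map} gives $0.7\,h(0.3)\approx0.6169$. The corollary concerns the MAP error only and does not assert that $H'$ is bipartite above $C(p)$. These figures all refer to Bernoulli codebooks with fixed $p$. With the specially designed codebooks of \cite[Theorem~2]{wu1}, two users can be separated with vanishing error for any $T\to\infty$.

\section{Conclusion}\label{sec:concl}

For two active users, Bernoulli codebooks and a noise-free channel, bipartiteness of $H'$ below the rate $C(p)$ follows from two union bounds: one for a neighbor of an active user, and one for a cycle of inactive users. The constant $\varphi$ arises only in the second, as an eigenvalue. Cycles of inactive users cannot affect how a maximum cut treats an isolated active pair, which is why MAP decoding continues to work at higher rates. We have not considered noise or $K>2$.

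\appendices

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

By \eqref{eq:C}, $\varphi$ is the positive root of $z^2-pz-pq$, and the other root is $-pq/\varphi$. This polynomial equals $-pq$ at $z=p$ and $q^2$ at $z=1$, so $p<\varphi<1$.

Let $T_{uv}$ be the number of slots $t$ with $(x_{1,t},x_{2,t})=(u,v)$. In the first two subsections, probabilities are conditional on $\mathbf x_1$ and $\mathbf x_2$. The bits of the inactive users remain i.i.d.\ Bernoulli$(p)$.

\subsection{Neighbors of the active users}

An inactive user $j$ is adjacent to user $1$ exactly when $x_{j,t}=0$ in every slot of type $(0,0)$ and $x_{j,t}=1$ in every slot of type $(0,1)$. The condition for user $2$ is symmetric. By the union bound, users $1$ and $2$ have an inactive neighbor with probabilities at most
\begin{align}
\lambda_1=Nq^{T_{00}}p^{T_{01}}\qquad\text{and}\qquad\lambda_2=Nq^{T_{00}}p^{T_{10}}, \label{eq:nbr}
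\end{align}
respectively.

\subsection{Odd cycles of inactive users}

Fix an odd $M\ge3$ and a sequence of $M$ distinct inactive users. They form a cycle of $H'$, in this order, exactly when their bits $b_1,\dots,b_M$ satisfy the following condition in every slot $t$. If $y_t=0$, all the bits must be $0$, which has probability $q^M$. If $y_t=1$, no two cyclically consecutive bits may both be $0$. To compute the probability of this, let
\begin{align}
\mathbf A=\begin{pmatrix}a_{00}&a_{01}\\a_{10}&a_{11}\end{pmatrix}=\begin{pmatrix}0&p\\q&p\end{pmatrix}. \nonumber
\end{align}
Thus $a_{uv}$ is the probability of the bit $v$, except that it is zero for the forbidden pair $u=v=0$. The characteristic polynomial of $\mathbf A$ is $z^2-pz-pq$. Since $M$ is odd, the probability in question is
\begin{align}
\sum_{b_1,\dots,b_M\in\{0,1\}}a_{b_1b_2}a_{b_2b_3}\cdots a_{b_Mb_1}
=\operatorname{tr}\mathbf A^M=\varphi^M+\Big(-\frac{pq}{\varphi}\Big)^M\le\varphi^M. \label{eq:trace}
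\end{align}
The slots are independent and there are at most $N^M$ sequences. So an $M$-cycle of inactive users exists with probability at most $\lambda_3^M$, where
\begin{align}
\lambda_3=Nq^{T_{00}}\varphi^{T-T_{00}}. \nonumber
\end{align}
An active user on a cycle has two neighbors, at least one of which is inactive. Together with \eqref{eq:nbr}, this gives
\begin{align}
\Pr(H'\text{ has an odd cycle}\mid\mathbf x_1,\mathbf x_2)\le\lambda_1+\lambda_2+\sum_{M=3,5,\dots}\lambda_3^M. \label{eq:cond}
\end{align}

\subsection{Averaging over the active codewords}

Since $\mathbb E\,T_{00}=q^2T$ and $\mathbb E\,T_{01}=\mathbb E\,T_{10}=pqT$, we have
\begin{align}
\mathbb E\log\lambda_1=\mathbb E\log\lambda_2=\log N-Tq\,h(p),\qquad
\mathbb E\log\lambda_3=\log N-TC(p). \label{eq:means}
\end{align}
The equation $\varphi^2=p\varphi+pq$ and the inequality of arithmetic and geometric means, with weights $p$ and $q$, give
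\begin{align}
\varphi=p\cdot1+q\cdot\frac p\varphi\ \ge\ \Big(\frac p\varphi\Big)^q. \label{eq:amgm}
\end{align}
That is, $(1+q)\log\varphi\ge q\log p$. Multiplying by $p$ and using $p(1+q)=1-q^2$, we obtain
\begin{align}
C(p)\le-pq\log p-q^2\log q=q\,h(p)\le1. \nonumber
\end{align}
The hypothesis of the theorem therefore implies $\mathbb E\log\lambda_k\le-\xi T$ for $k=1,2,3$. It also implies $T\ge\log N$ and $\xi\le1$, and hence $\Delta\le\xi/2$, because $pq\le1/4$.

Hoeffding's inequality \cite[Theorem~2]{hoeffding} states that a sum of $T$ independent random variables, each with values in an interval of length $\ell$, exceeds its mean by at least $s>0$ with probability at most $\exp(-2s^2/(T\ell^2))$. Each $\log\lambda_k-\log N$ is such a sum, with one term per slot. The terms lie in $\{0,\log p,\log q,\log\varphi\}\subseteq[\log(pq),0]$. Put $\delta=2^{-\Delta T}$ and take $s=\xi T/2$. Then
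\begin{align}
\Pr(\lambda_k>\delta)\le\Pr\Big(\log\lambda_k>-\frac{\xi T}{2}\Big)\le e^{-\Delta T}\le\delta. \label{eq:tail}
\end{align}

We may assume $\delta\le1/6$, since otherwise $P_e^{odd}\le6\delta$ is trivial. By \eqref{eq:tail}, outside an event of probability at most $3\delta$, all three $\lambda_k$ are at most $\delta$. In that case the right side of \eqref{eq:cond} is at most $2\delta+\delta^3/(1-\delta^2)\le3\delta$. Hence $P_e^{odd}\le6\delta\le6N^{-\Delta}$, and \eqref{eq:map} completes the proof. \hfill$\blacksquare$

\section{Proof of Corollary \ref{cor:map}}\label{app:cor}

By \eqref{eq:means}, the hypothesis gives $\mathbb E\log\lambda_k\le-\xi T$ for $k=1,2$. As before, it gives $T\ge\log N$ and $\Delta\le\xi/2$, so \eqref{eq:tail} holds for $k=1,2$. Combining this with \eqref{eq:nbr}, the probability that some active user has an inactive neighbor is at most $2\delta+2\delta\le4N^{-\Delta}$.

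If neither active user has an inactive neighbor, then $\{1,2\}$ is an isolated edge of $H'$. A partition with users $1$ and $2$ in the same group is then not a maximum cut, because moving user $1$ to the other group cuts one more edge and leaves both groups nonempty. So the MAP decoder separates the active users. \hfill$\blacksquare$

\end{document}
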